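# How many facts can be missing? The information-theoretic limit for PAC-learning $k$ PROLOG clauses under oblivious fixed attribute noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gennaro introduced the *fixed attribute noise* model to describe Inductive Logic Programming with incomplete background knowledge. In this model every attribute may be hidden in a fraction $\rho$ of the examples. His algorithm for predicates defined by $k$ local clauses, that is, for $k$-term DNF, requires $\rho<1/k$.

We determine how far this rate can be raised when running time is not limited. The distribution and the number of variables are arbitrary, and error is measured on complete examples. We assume that the hidden positions are chosen before the examples are drawn, and we show that the original theorem needs such an assumption too. Our main results are these:

- The largest rate at which error $\epsilon\le 1/4$ can be attained is $\Theta\big(\max\{1/k,\ 1/\sqrt{k\log(1/\epsilon)}\}\big)$.
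- The least attainable error, which is zero below $1/k$, is $2^{-\Theta(1/(k\rho^2))}$ for $1/k\le\rho\le1/\sqrt k$. It tends to $1/2$ as $k\rho^2\to\infty$.

The lower bounds hold for monotone read-once targets, arbitrary hypotheses and any number of examples. Our learner outputs $k$ terms and, for fixed $k$, uses linearly many examples, but it takes exponential time. The main construction also gives perfectly private $t$-out-of-$t$ secret sharing in which a DNF with an optimal $\Theta(t^2)$ terms recovers the secret with small constant error.

**Keywords:** Inductive Logic Programming, PAC-learning, missing attributes, lower bounds.

## 1 Introduction

A system that learns a Prolog program consults a database of background facts, and real databases have gaps. Gennaro [8] modeled a gap as the answer "don't know", and called the permitted fraction $\rho$ of such answers the *ignorance* of the database. After translation to the propositional domain, the learner sees labeled Boolean vectors in which each attribute is hidden at most a fraction $\rho$ of the time.

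The model does not restrict how the gaps of different attributes are correlated. If the facts come from $t$ laboratories and every specimen skips one laboratory, then $\rho=1/t$ and no example is complete. Some error may then remain however many examples are collected. This paper computes that error for programs with $k$ clauses.

### 1.1 Previous and new results

The following work is closest to ours.

1. Gennaro [8, Theorem 6] learns $k$-DNF and $k$-term DNF for $\rho<1/k$. His Open Problem 4 asks for further study of the model, including the tolerance of higher rates. Decatur and Gennaro [5] treat noisy and incomplete examples through statistical queries that inspect few attributes.
2. In learning with a restricted focus of attention [1, 2], impossibility is proved by exhibiting problems with equal visible marginals. We use the same principle. Its standard instance, parity, rules out constant error for $k$-term DNF only at $\rho\approx1/\log k$.
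3. Independent erasures are studied in [7, 13], and recently by Kou, Wang and Meka [11] for halfspaces with a margin. Complete examples then occur with positive probability, so the issue is the sample size and the limiting error is zero. Diakonikolas et al. [6] find the limiting error of Gaussian linear regression under a per-attribute budget, against an adversary who sees the data.

As far as we know, the tolerable rate for $k$-term DNF at constant error had not been located between $1/k$ and $1/\log k$. Let $\epsilon^*(k,\rho)$ be the least error attainable, with unlimited time and data, against an adversary who does not see the sample. It is zero for $\rho<1/k$ by the argument of [8]. Writing $w=k\rho^2$, we prove the following for absolute constants $c,C>0$.

a. If $1/k\le\rho\le1/\sqrt k$, then $2^{-C/w}\le\epsilon^*(k,\rho)\le2^{-c/w}$.

b. If $\rho\ge1/\sqrt k$, then $\epsilon^*(k,\rho)\ge\frac12-Cw^{-1/3}$. If also $\rho\le c/\log(2k)$, then $\epsilon^*(k,\rho)\le\frac12-c/w$.

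So $1/k$ is exact if the error must go to zero, while for any fixed error below $1/2$ the threshold has order $1/\sqrt k$.

The quantity $\sqrt{k\log(1/\epsilon)}$ is familiar from approximate inclusion-exclusion and the approximate degree of OR [12, 10, 4], and our learner uses polynomials of that kind. The lower bounds of that theory give distributions that agree on any $c\sqrt k$ of the terms. We need exact agreement for an observer who sees almost all of *every* term. Constructing such distributions, and turning them into a learning problem with correct labels, is our main contribution.

### 1.2 Outline of the paper

Section 2 defines the model, and Section 3 shows what parity alone gives. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 combines them and applies them to logic programs and secret sharing. Section 7 lists open questions. Each lemma and theorem is stated at the end of the argument that proves it.

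## 2 Preliminaries

Logarithms are to base 2. A $k$-term DNF has at most $k$ terms, of any length.

### 2.1 The learning problem

**Definition 1** *In the oblivious fixed attribute noise model with hidden rate $\rho$, there is a target $f$ and a distribution $D$ on $\{0,1\}^n$. The learner announces a sample size $m$. The adversary chooses masks $M_1,\dots,M_m\subseteq[n]$, with each index in at most $\lceil\rho m\rceil$ of them. Then $x_1,\dots,x_m$ are drawn independently from $D$. The learner receives each label $f(x_e)$ and each vector $x_e$ with the coordinates in $M_e$ replaced by "?". The error of a hypothesis $h$ is $\Pr_D[h\ne f]$.*

**Definition 2** *An error $\epsilon$ is attainable for $(k,\rho)$ if, for every $n$ and $\delta>0$, some learner has error at most $\epsilon$ with probability at least $1-\delta$, for every $k$-term DNF, distribution and choice of masks. The infimum of the attainable errors is $\epsilon^*(k,\rho)$.*

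The function $\epsilon^*$ is nondecreasing in both arguments. Predicting the more frequent label gives $\epsilon^*\le1/2$.

The elimination argument of [8] gives $\epsilon^*=0$ for $\rho<1/k$. Indeed, the target is a conjunction of some of the $N\le(2n+1)^k$ disjunctions of at most $k$ literals. Output the conjunction of those that no positive example visibly falsifies. Each disjunction is entirely visible in at least $(1-k\rho)m-k$ positions, fixed in advance. For large $m$, with high probability, we therefore remove all those that fail on a set of positive examples of weight above $\epsilon/N$.

### 2.2 Restricting the adversary

The description in [8] lets the adversary see the sample, but the proof there treats the visible examples as independent draws. The distinction matters.

**Example 1** Fix $\rho>0$ and a large even $n$. Group the variables in pairs, and let the target be the conjunction of one random variable from each pair. Let $D$ be uniform on the vectors with exactly one zero.

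If $m\le n/20$, the sample says nothing about nine tenths of the pairs, and the expected error is at least $0.45$ with no hiding at all. If $m>n/20$, an adversary who sees the sample hides in each example the pair containing the zero. By Hoeffding's inequality this exceeds the budget with probability at most $n\exp(-2m(\rho-2/n)^2)=o(1)$. Otherwise the learner sees only a uniform pair and a uniform label per example, independently of the target. Its expected error is at least $1/2-o(1)$.

Against such an adversary, even conjunctions cannot be learned at any constant rate. The example works equally well when positive and negative examples are requested separately. We therefore read Theorem 6 of [8] in the sense of Definition 1.

### 2.3 Hiding one column

In our lower bounds the variables form a matrix with $t$ columns. A row is *full* if all its entries are 1. Two measures on matrices are *equivalent*, written $P\equiv P'$, if for each $i$ they have the same image when column $i$ is deleted.

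A *confusing family* is a finite list of triples $(f^a,P^a,Q^a)$ such that:

- $f^a$ is a $k$-term DNF;
- $P^a$ is a distribution on its positive inputs, and $Q^a$ on its negative inputs;
- all the $P^a$ are equivalent, and all the $Q^a$ are equivalent.

Choose $a$ uniformly, take $D=(P^a+Q^a)/2$, and hide the columns in rotation, one per example. The rate is $1/t$. The learner's input, and hence its output, is independent of $a$. This remains true in the 2-button and weak variants of [8] when the positive and negative examples are masked in separate rotations. A learner meeting Definition 2 has expected error at most $\epsilon+\delta$, which gives the following.

**Lemma 3** *Suppose that, for a confusing family with $t$ columns, every function $h$ satisfies*
$$\mathbb E_a\ \tfrac12\big(P^a(h=0)+Q^a(h=1)\big)\ge\epsilon_0 .$$
*Then $\epsilon^*(k,1/t)\ge\epsilon_0$.*

## 3 A case study: parity

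The uniform distributions on even rows and on odd rows are equivalent. This classical fact, also used in visual cryptography [14], settles the two ends of the range of rates.

**Example 2** Take one row of length $t$ under the uniform distribution, with parity and its complement as targets. Every $h$ has average error $1/2$. Both targets have $2^{t-1}$ terms, so
$$\epsilon^*(k,\rho)=1/2\qquad\text{for }\rho\ge1/\lfloor\log(2k)\rfloor. \tag{1}$$
Both targets are also $t$-DNF formulae. So for $k$-DNF, the other class treated in [8], the rate $1/k$ cannot be improved even under the uniform distribution.

**Example 3** Take two rows and $k$ columns. Let $f^1$ be the AND of the second row and $f^2$ the OR of the first row.

Under $P^1$ and $P^2$ the second row is full. The first row is uniform with an even number of ones under $P^1$, and with an odd number under $P^2$. Under $Q^1$ and $Q^2$ the first row is zero. The second row is uniform with an odd number of zeros under $Q^1$, and with an even number under $Q^2$.

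This is a confusing family. The matrix with a zero first row and a full second row has probability $2^{1-k}$ under both $P^1$ and $Q^2$. Hence
$$\epsilon^*(k,1/k)\ge2^{-k-1}. \tag{2}$$

Parity thus needs exponentially many terms or yields an exponentially small error. We next obtain constant error with $O(t^2)$ terms.

## 4 Limits on learning with missing facts

### 4.1 Hiding the existence of a full row

We want two equivalent distributions on matrices with few rows. One should always contain a full row, and the other should often contain none.

For integers $d,z_1,\dots,z_t\ge0$, a random matrix of *type* $(d,z)$ has $d$ full rows and, for each $i$, $z_i$ rows whose only zero is in column $i$. The rows are in uniformly random order. After column $i$ is deleted, the distribution of this matrix depends only on
$$d+z_i\quad\text{and}\quad(z_j)_{j\ne i}. \tag{3}$$
Call an absolutely summable signed measure $\mu$ on types *invisible* if, for each $i$, it sums to zero over the types with any given value of (3). Equivalently, the generating function $\sum\mu(d,z)y^d\prod_ix_i^{z_i}$ vanishes under each substitution $x_i=y$.

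The simplest choice, $\prod_i(x_i-y)$, has only a $2^{-t}$ share of its norm at $d=0$. We multiply it by a series that produces cancellation at $d\ge1$.

**The measure:** Fix $0<s\le t/2$, and put
$$b=s/t,\qquad q=1-b,\qquad\beta=\min\{1,\sqrt s\},\qquad B(y)=\frac{(1-y)^2}{1-(1-\beta)y}.$$
Let $\mu$ have the generating function
$$B(y)\prod_{i=1}^t\frac{x_i-y}{1-qy}\left(\frac b{1-qx_i}\right)^3 . \tag{4}$$
This function is analytic near the closed unit polydisc and vanishes at $x_i=y$, so $\mu$ is invisible. We must bound $\|\mu\|_1$.

**One column:** In this paragraph $z$ is a single integer. The last factor in (4) generates the probability distribution $g(z)=\binom{z+2}2b^3q^z$, with mean $3q/b$. Put $g(-1)=0$ and
$$L(z)=\frac{g(z-1)}{g(z)}=\frac z{q(z+2)} .$$
Under $g$ we have $\mathbb EL=1$, $\mathbb E\frac2{z+2}=b$ and $\mathbb E\frac2{(z+1)(z+2)}=b^2$. Since $\frac1{z+3}\ge\frac1{z+2}-\frac1{(z+1)(z+2)}$,
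$$\mathbb EL(z)^2=\mathbb EL(z+1)=\frac1q\Big(1-\mathbb E\frac2{z+3}\Big)\le\frac{1-b+b^2}q .$$
Thus $\operatorname{Var}L\le b^2/q$. Write $\|\cdot\|$ for the $L^2(g)$ norm and put $R=q^{-1/2}$. Then $\|L\|\le R$ and $\|qL-1\|^2=b^2+q^2\operatorname{Var}L\le2b^2$.

Consider the following function of $z$ and $y$:
$$v(y)=\frac{L-y}{1-qy}=L+\frac{(qL-1)\,y}{1-qy}.$$
For complex $y$ with $|y|=1$ we have
$$|1-qy|^2=q|1-y|^2+b^2 . \tag{5}$$
Hence $\|L-y\|^2=|1-y|^2+\operatorname{Var}L\le|1-qy|^2/q$. This match between the variance and the denominator is the reason for our choice of $g$. On the unit circle we obtain
$$\|v(y)\|\le R,\qquad\|v(y)-v(0)\|\le\frac{\sqrt2\,b}{|1-qy|},\qquad\|v'(y)\|\le\frac{\sqrt2\,b}{|1-qy|^2},$$
where the prime is the derivative in $y$.

**All columns:** Let $V(y)$ be the product of $t$ copies of $v(y)$, one for each $z_i$. Norms are now in $L^2(g^{\otimes t})$, where they multiply across coordinates. Telescoping and the product rule give, for $|y|=1$,
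$$\|V(y)-V(0)\|\le\frac{\sqrt2\,sR^{t-1}}{|1-qy|},\qquad\|V'(y)\|\le\frac{\sqrt2\,sR^{t-1}}{|1-qy|^2}.$$
Put $F(y)=(1-y)^2(V(y)-V(0))=\sum_{d\ge1}F_dy^d$. By (5), $|1-y|\le R|1-qy|$. Since $b\le1/2$, we have $R\le\sqrt2$ and $q\ge4^{-b}$, so $R^t\le2^s$. Therefore
$$\|F'(y)\|\le\sqrt2\,sR^{t-1}(R^2+2R)\le6s2^s .$$
Parseval's identity gives $\sum_dd^2\|F_d\|^2\le(6s2^s)^2$. By Cauchy–Schwarz,
$$\sum_{d\ge1}\mathbb E|F_d|\le\sum_{d\ge1}\|F_d\|\le\frac\pi{\sqrt6}\cdot6s2^s\le8s2^s .$$

By (4), $\mu(d,z)$ is $\prod_ig(z_i)$ times the coefficient of $y^d$ in
$$B(y)V(y)=B(y)V(0)+\frac{F(y)}{1-(1-\beta)y}.$$
The coefficients of $B$ are $1$, then $-(1+\beta)$, and then $\beta^2(1-\beta)^{d-2}$ for $d\ge2$. Their absolute values sum to $2+2\beta$. Also $\mathbb E|V(0)|=1$. Checking $s\le1$ and $s\ge1$ separately, we conclude that
$$\Delta:=\|\mu\|_1-2\le2\beta+\frac{8s2^s}\beta\le10\sqrt s\,4^s .$$

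**Fixing the number of rows:** The slice $\mu(0,z)=\prod_ig(z_i-1)$ is a probability distribution. Since $\mu$ has total mass zero, its positive part has mass $\Delta/2$ on $d\ge1$.

Among the types with $K$ rows, let $a_K$ be the mass at $d=0$ and $e_K$ the positive mass at $d\ge1$. Under $\mu(0,\cdot)$ the mean number of rows is $t(1+3q/b)\le3t^2/s$. Markov's inequality gives $\sum_{K\le6t^2/s}a_K\ge1/2$. Hence some $K\le6t^2/s$ has $a_K>0$ and $e_K\le\Delta a_K$. Note that $a_K>0$ forces $K\ge t$.

The number of rows is a function of (3), so the restriction of $\mu$ to this $K$ is still invisible. Its positive and negative parts have equal mass. Normalize them, and let $\nu_0$ and $\nu_1$ respectively be the resulting distributions on matrices. They are equivalent, and the negative part has no mass at $d=0$.

**Lemma 4** *For $t\ge1$ and $0<s\le t/2$ there are equivalent distributions $\nu_0,\nu_1$ on $K\times t$ matrices, with $1\le K\le6t^2/s$, such that a matrix from $\nu_1$ always has a full row, while a matrix from $\nu_0$ has none with probability*
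$$\kappa\ge\frac1{1+10\sqrt s\,4^s}.$$

### 4.2 From two distributions to a learning problem

Lemma 4 shows that the probability of a given DNF cannot be estimated. To prevent learning we also need correct labels, and we must defeat every hypothesis. Two targets will not suffice. By Lemma 7 below, the disjunction of all $A$ targets in a confusing family has error at most $Ak2^{1-\lfloor t/2\rfloor}$. So we construct exponentially many targets.

Fix $k>K$ and $0<\gamma<1/2$. Put $J=k-K$ and $A=\lceil2^t/\gamma^3\rceil$. An input consists of a *common part* $u$ with $K$ rows and *groups* $G_1,\dots,G_A$ with $J$ rows each. The target $f^a$ says that $u$ or $G_a$ contains a full row. It is a monotone read-once DNF with $k$ terms.

**Filling a group:** We use a Pólya urn. It starts with the rows of $u$. Each step draws a uniform row, records it, and returns it with an extra copy. Define four distributions on groups:

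- $\xi_u$ records $J$ steps.
- $\eta_u$ records $J-1$ steps and then inserts a full row at a uniform position.
- $\eta_u^{\rm even}$ and $\eta_u^{\rm odd}$ are like $\eta_u$, but insert a uniform row with an even or an odd number of zeros.

Put
$$\sigma_u=(1-\gamma)\xi_u+\gamma\eta_u^{\rm even},\qquad\sigma'_u=(1-\gamma)\xi_u+\gamma\eta_u^{\rm odd}.$$
Then $\sigma_u\equiv\sigma'_u$. Copying rows commutes with deleting a column. So for each of these distributions, the law of the group without column $i$ depends only on $u$ without column $i$.

We need two comparisons between $\eta_u$ and $\sigma_u$. An even row is full with probability $2^{1-t}$, so for every $u$,
$$\eta_u\le(2^{t-1}/\gamma)\,\sigma_u . \tag{6}$$

Now suppose that $u$ has $\lambda\ge1$ full rows. If each row value $c$ occurs $n_c$ times in $u$ and $m_c$ times in $G$, then
$$\xi_u(G)=\frac{\prod_cn_c(n_c+1)\cdots(n_c+m_c-1)}{K(K+1)\cdots(K+J-1)}.$$
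If $G$ has no full row, then $\eta_u(G)=0$. If it has $d\ge1$ full rows, summing over the position of the inserted one gives
$$\eta_u(G)=\frac d{\lambda+d-1}\cdot\frac{K+J-1}J\,\xi_u(G)\le\frac kJ\,\xi_u(G).$$
With $\theta=(1-\gamma)J/k$, it follows that
$$\theta\,\eta_u\le\sigma_u\qquad\text{whenever }u\text{ has a full row}. \tag{7}$$

For a signed measure $\nu$ on common parts and $\tau\in\{\sigma,\sigma',\eta\}$, define
$$[\nu,\tau]_a(u,G_1,\dots,G_A)=\nu(u)\,\tau_u(G_a)\prod_{a'\ne a}\sigma_u(G_{a'}).$$
The measure $[\nu,\sigma]_a$ does not depend on $a$, and we write it as $[\nu,\sigma]$.

**Positive examples:** Let
$$P^a=[\nu_1,\sigma]-\theta[\nu_1,\eta]_a+\theta[\nu_0,\eta]_a .$$
By (7), the difference of the first two terms is nonnegative. It is supported on inputs with a full row in $u$. The third term is supported on inputs with a full row in $G_a$. The total mass is 1, so $P^a$ is a distribution on the positive inputs of $f^a$.

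Since $\nu_0\equiv\nu_1$, the commutation property gives $[\nu_0,\eta]_a\equiv[\nu_1,\eta]_a$. Hence $P^a\equiv[\nu_1,\sigma]$ for every $a$.

**Negative examples:** Let $\nu_*$ be $\nu_0$ conditioned on having no full row, and put
$$Q^a=[\nu_*,\sigma']_a,\qquad Q=[\nu_*,\sigma].$$
Copies of rows of $u$ are now never full, and neither are odd rows. So $Q^a$ is supported on the negative inputs of $f^a$. Since $\sigma_u\equiv\sigma'_u$, we have $Q^a\equiv Q$. We have obtained a confusing family. Moreover, each $Q^a$ is within total variation distance $\gamma$ of $Q$.

**The overlap:** Put $X^a=[\nu_*,\eta]_a$, so that $P^a\ge\theta\kappa X^a$. The mixture $X=\mathbb E_aX^a$ has density
$$\frac1A\sum_{a=1}^A\frac{\eta_u(G_a)}{\sigma_u(G_a)}$$
with respect to $Q$. Under $Q$, given $u$, the summands are independent with mean 1. By (6), each has variance at most $2^{t-1}/\gamma$. The density therefore has variance at most $\gamma^2$, and $X$ is within total variation distance $\gamma$ of $Q$. For every $h$,
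$$\mathbb E_a\big(P^a(h=0)+Q^a(h=1)\big)\ge\theta\kappa\big(X(h=0)+\mathbb E_aQ^a(h=1)\big)\ge\theta\kappa(1-2\gamma).$$
Apply Lemma 3 and let $\gamma$ tend to zero.

**Lemma 5** *If $0<s\le t/2$ and $6t^2/s<k$, then*
$$\epsilon^*(k,1/t)\ge\frac12\cdot\frac{1-6t^2/(sk)}{1+10\sqrt s\,4^s}.$$

### 4.3 Choosing the parameters

Let $1/k\le\rho\le1$, $w=k\rho^2$ and $t=\lceil1/\rho\rceil$. Then $\epsilon^*(k,\rho)\ge\epsilon^*(k,1/t)$, and $\omega:=t^2/k\le4/w$.

Suppose first that $w\le1$. If $t\le k/24$, take $s=12\omega$, which is at most $t/2$ and at most $48/w$. Lemma 5 gives $\epsilon^*\ge1/(4+40\sqrt s\,4^s)\ge2^{-O(1/w)}$. If $t>k/24$, then $1/w>k/2304$, and (2) gives a bound of the same form.

For any $w$, if $\omega<1/216$ we may take $s=\omega^{2/3}$. Lemma 5 then gives
$$\epsilon^*\ge\tfrac12(1-6\omega^{1/3})(1-11\omega^{1/3})\ge\tfrac12-9\omega^{1/3}.$$
The final bound is trivially true for $\omega\ge1/216$.

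**Theorem 6** *Let $\rho\ge1/k$ and $w=k\rho^2$. Then $\epsilon^*(k,\rho)\ge\frac12-15w^{-1/3}$. If $w\le1$, then $\epsilon^*(k,\rho)\ge2^{-C/w}$ for an absolute constant $C$. Both bounds hold already for monotone read-once targets.*

## 5 Learning above the rate $1/k$

The lower bound hid disjoint columns. We now show that arbitrary masks force no larger error, up to the constant in the exponent.

### 5.1 Estimating a conjunction

Let $M_1,\dots,M_r$ be independent masks from a known distribution under which each variable is hidden with probability at most $p$. For $Z\subseteq[n]$ and $U\subseteq[r]$, put
$$\Gamma(Z,U)=\sum_{S\subseteq U}(-1)^{|S|}\,\mathbf 1\Big[Z\subseteq\bigcup_{i\in S}M_i\Big].$$
We claim that $\mathbb E|\Gamma(Z,U)|$ is at most $p^{|U|}$ times the number of ordered partitions of $U$. The proof is an induction on $|U|$ in the spirit of the switching lemma [9].

If $U$ is empty, then $|\Gamma|\le1$. If $U$ is nonempty and $Z$ is empty, then $\Gamma=0$. Otherwise fix $j\in Z$, and let $I=\{i\in U:j\in M_i\}$. Only sets $S$ that meet $I$ contribute. Group them by $i=\min(S\cap I)$, and put $C_i=\{i'\in I:i'\le i\}$. This gives
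$$\Gamma(Z,U)=-\sum_{i\in I}\Gamma(Z\setminus M_i,\ U\setminus C_i),$$
and hence
$$|\Gamma(Z,U)|\le\sum_{\emptyset\ne C\subseteq U}\mathbf 1[\,j\in M_i\text{ for all }i\in C\,]\cdot|\Gamma(Z\setminus M_{\max C},\ U\setminus C)| .$$
The indicator has expectation at most $p^{|C|}$. Condition on the masks indexed by $C$, and apply the induction hypothesis to the others. Summing over the first block $C$ of the partition proves the claim. There are at most $r^r$ ordered partitions of $[r]$, so $\mathbb E|\Gamma(Z,[r])|\le(rp)^r$.

Now let $T$ be a conjunction, and let $Z$ be the set of variables at which $x$ violates it. Given $x$ masked by $M$, we know $Z\setminus M$. We can therefore compute
$$\widehat T(x,M)=\sum_{i=1}^r(-1)^{i+1}\binom ri\Pr\big[Z\setminus M\subseteq M_2\cup\dots\cup M_i\big],$$
where the union is empty for $i=1$. Since $T(x)=\mathbf 1[Z=\emptyset]$, we have $T(x)-\mathbb E_M\widehat T(x,M)=\mathbb E\,\Gamma(Z,[r])$.

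**Lemma 7** *If a known mask distribution hides each variable with probability at most $1/(2r)$, then every conjunction $T$ has an estimator from one masked example with $|\widehat T|\le2^r$ and $|\mathbb E_M\widehat T(x,M)-T(x)|\le2^{-r}$ for every $x$.*

### 5.2 The learner

We minimize a polynomial substitute for the error, as is done for independent erasures in [11]. The *weight* of a polynomial is the sum of the absolute values of its coefficients. Suppose that $\psi$ has weight at most $W$ and satisfies
$$\psi(0)=0,\qquad0<\alpha\le\psi(j/k)\le1\quad(j=1,\dots,k). \tag{8}$$

Write each $k$-term DNF $h$ with exactly $k$ terms, padding with false ones. Let $\bar h(x)$ be the fraction of these terms that $x$ satisfies, and define
$$\Lambda(h)=\mathbb E_D\big[f\cdot(1-\psi(\bar h))+(1-f)\,\psi(\bar h)/\alpha\big].$$
By (8), $\Lambda(h)$ is at least the error of $h$, and $\Lambda(f)\le(1-\alpha)\Pr[f=1]$. Add the constant 1 as a separate candidate, with score $\Lambda=\Pr[f=0]$. Whatever the value of $\Pr[f=1]$, some candidate then has score at most $(1-\alpha)/(2-\alpha)$.

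Let $1\le r\le1/(3\rho)$ and $m\ge6r$. The learner sees the $m$ masks. A uniformly chosen one hides any given variable with probability at most $\rho+1/m\le1/(2r)$, so Lemma 7 applies to this distribution. Every power of $\bar h$ is an average of conjunctions. Thus $\psi(\bar h)$ has an estimator bounded by $W2^r$, with bias at most $W2^{-r}$ at every $x$.

Substitute this estimator into $\Lambda(h)$ and average over the sample. For the extra candidate, use the frequency of negative labels. The masks were fixed in advance, so the summands are independent and their average has bias at most $W2^{-r}/\alpha$. Each summand is bounded by $2W2^r/\alpha$.

There are $2^{O(kn)}$ candidates. By Hoeffding's inequality, $m=O(16^r(kn+\log(1/\delta)))$ examples put every average within $W2^{-r}/\alpha$ of its mean with probability $1-\delta$. The learner outputs the candidate with the smallest estimated score.

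**Lemma 8** *If $\psi$ satisfies (8) with weight at most $W$, and $r$ is an integer with $1\le r\le1/(3\rho)$, then $O(16^r(kn+\log(1/\delta)))$ examples suffice to find, with probability $1-\delta$, a $k$-term DNF with error at most*
$$\frac{1-\alpha}{2-\alpha}+\frac{4W2^{-r}}\alpha .$$

### 5.3 Choosing the polynomial

We use products of shifted Chebyshev polynomials, a known way to approximate OR (see [15]). We give the details because we need the weight.

For $1\le i\le k$, let $d=\lceil2\sqrt{k/i}\,\rceil\le3\sqrt{k/i}$. Let $H(x)$ be the Chebyshev polynomial of degree $d$ evaluated at $1+i/k-x$. The Chebyshev polynomial is convex on $[1,\infty)$ and has slope $d^2$ at 1, so $H(0)\ge5$. Put $\phi_i=(H-1)/(H(0)-1)$. Then $\phi_i(0)=1$, and
$$0\le\phi_i(x)\le1-kx/i\ \text{ on }[0,i/k],\qquad-\tfrac12\le\phi_i(x)\le0\ \text{ on }[i/k,1].$$
The argument $1+i/k-x$ has weight at most 3. By the Chebyshev recurrence, $H$ has weight at most $7^d$, and hence so does $\phi_i$.

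**Small error:** For $1\le\ell\le k$, let $\Phi=\phi_1\cdots\phi_\ell$. Then $\Phi(0)=1$, $\Phi(j/k)=0$ for $1\le j\le\ell$, and $|\Phi(j/k)|\le2^{-\ell}$ for $\ell<j\le k$. Its weight is at most $7^{6\sqrt{k\ell}}\le2^{17\sqrt{k\ell}}$.

The polynomial $\psi=(1-\Phi)/(1+2^{-\ell})$ has no larger weight. It satisfies (8) with
$$\alpha=\frac{1-2^{-\ell}}{1+2^{-\ell}}\ge\max\{1/3,\ 1-2^{1-\ell}\}.$$
If $\rho\le1/(60\sqrt{k\ell})$, we may take $r=\lceil18\sqrt{k\ell}\,\rceil$. Then $W2^{-r}\le2^{-\ell}$, and Lemma 8 gives error at most $14\cdot2^{-\ell}$.

**Small advantage:** Suppose that $\rho\le1/(72\log(2k))$. Take $r=\lfloor1/(3\rho)\rfloor$, so that $r\ge1/(4\rho)\ge18\log(2k)$. Take $i=\lceil324k/r^2\rceil$, which is at most $k$ and at most $1+5184k\rho^2$.

The polynomial $\psi=\frac23(1-\phi_i)$ satisfies (8) with $\alpha=2/(3i)$, and we may take $W=2^{9\sqrt{k/i}}\le2^{r/2}$. Hence $W2^{-r}\le(2k)^{-9}\le\alpha^2/32$. Lemma 8 gives error at most $\frac12-\frac\alpha4+\frac\alpha8=\frac12-\frac1{12i}$.

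**Theorem 9** *Under oblivious fixed attribute noise and any distribution, a learner with unrestricted running time can do the following with probability $1-\delta$, for every $k$-term DNF target.*

- *If $\ell\in\{1,\dots,k\}$ and $\rho\le1/(60\sqrt{k\ell})$, it finds a $k$-term DNF with error at most $2^{4-\ell}$ from $2^{O(\sqrt{k\ell})}(n+\log(1/\delta))$ examples.*
- *If $0<\rho\le1/(72\log(2k))$, it finds a $k$-term DNF with error at most $\frac12-\Omega(1/(1+k\rho^2))$.*

## 6 The tolerable ignorance

For $\rho\ge1/k$ and $w=k\rho^2$, take $\ell=\lfloor1/(3600w)\rfloor\le k$ in Theorem 9 whenever this is positive. We get
$$\epsilon^*\le\min\{1/2,\ 2^{5-1/(3600w)}\}\le2^{-1/(21600w)}.$$
Together with Section 2.1, equation (1) and Theorems 6 and 9, this gives our main result.

**Theorem 10** *There are absolute constants $c,C>0$ such that, with $w=k\rho^2$:*

- *if $\rho<1/k$, then $\epsilon^*(k,\rho)=0$;*
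- *if $1/k\le\rho\le1/\sqrt k$, then $2^{-C/w}\le\epsilon^*(k,\rho)\le2^{-c/w}$;*
- *if $\rho\ge1/\sqrt k$, then $\epsilon^*(k,\rho)\ge\frac12-Cw^{-1/3}$;*
- *if $1/\sqrt k\le\rho\le c/\log(2k)$, then $\epsilon^*(k,\rho)\le\frac12-c/w$;*
- *if $\rho\ge1/\lfloor\log(2k)\rfloor$, then $\epsilon^*(k,\rho)=\frac12$.*

We can invert these bounds for $\epsilon\le1/4$. Error $\epsilon$ is attainable if $\rho<1/k$, or if $w\log(1/\epsilon)$ is below a small constant. Conversely, suppose it is attainable and $\rho\ge1/k$. If $w\le1$, the second item gives $w\le C/\log(1/\epsilon)$. If $w>1$, monotonicity gives $\epsilon\ge2^{-C}$ and the third item gives $w=O(1)$. In both cases $w=O(1/\log(1/\epsilon))$.

**Corollary 11** *For $0<\epsilon\le1/4$, the supremum of the oblivious hidden rates at which error $\epsilon$ is attainable for $k$-term DNF is*
$$\Theta\left(\max\left\{\frac1k,\ \frac1{\sqrt{k\log(1/\epsilon)}}\right\}\right).$$

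**Logic programs:** Cohen's transformation, described in [8, Section 5.1], applies to non-recursive, function-free clauses without constants, of constant locality and over predicates of bounded arity. It turns $k$ clauses into a monotone $k$-term DNF over polynomially many features, and turns any such DNF back into $k$ local clauses. The proof of Lemma 8 is unchanged if the target and all candidates are monotone. So, with oblivious ignorance $\rho\le1/(60\sqrt{k\ell})$ and $\ell\le k$, these predicates can be learned to error $2^{4-\ell}$ by programs with $k$ clauses, given enough time.

In the other direction, the targets of Section 4.2 are programs with $k$ constrained clauses of the form
$$goal(X)\leftarrow p_{j1}(X)\wedge\dots\wedge p_{jt}(X).$$
Those of Example 3 are equally simple. Let each example be a fresh constant, about which the learner knows only its label and the answers of the database. Theorem 6 then applies even though all background predicates are unary.

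**Secret sharing:** Give column $i$ of the matrix in Lemma 4 to party $i$, using $\nu_0$ or $\nu_1$ according to a secret bit. Any $t-1$ parties learn nothing. With $s$ a small constant, a DNF with $O(t^2)$ terms accepts $\nu_1$ always and $\nu_0$ with probability at most $1/100$.

For the converse, split any set of variables into $t$ shares, and mask a uniformly chosen share. Apply Lemma 7 with $r=\lfloor t/2\rfloor$ and the first polynomial of Section 5.3 with $\ell=4$, for which $0\le h-\psi(\bar h)\le1/8$. A DNF with $k\ge4$ terms then separates two distributions that agree on every $t-1$ shares with advantage at most $\frac18+2^{1+34\sqrt k-\lfloor t/2\rfloor}$.

**Corollary 12** *A bit can be shared among $t$ parties, with perfect privacy against any $t-1$ of them, so that a monotone read-once DNF with $O(t^2)$ terms recovers it with one-sided error at most $1/100$. Every DNF that achieves advantage $1/2$ under this privacy requirement has $\Omega(t^2)$ terms.*

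For comparison, Naor and Shamir [14] obtain advantage $2^{1-t}$ with a single gate. Bogdanov, Ishai, Viola and Williamson [3] obtain reconstruction by polynomial-size circuits of constant depth, with privacy against any fixed fraction of the parties.

## 7 Final Remarks

The two classes that share the bound $1/k$ in [8] behave differently. At that rate, $k$-DNF becomes unpredictable at once. For $k$-term DNF the unavoidable error jumps only to $2^{-\Theta(k)}$, and it becomes constant near $1/\sqrt k$. Three questions remain.

**Open Problem 1** Our learner searches through all $k$-term formulae. For fixed $k$ and $\epsilon$, can the rate of Corollary 11 be reached in time polynomial in $n$?

**Open Problem 2** For $1/\sqrt k\le\rho\le c/\log(2k)$, the best advantage over guessing lies between $\Omega(1/w)$ and $O(w^{-1/3})$. What is the right exponent?

**Open Problem 3** The construction of Section 4.2 uses a number of variables exponential in $1/\rho$. This is a constant in the setting of [8], where $k$ is fixed. Exponentially many targets are necessary, but can they share polynomially many variables?
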